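# How Far Can the Robust Bellman Equation Be from the Max-Min Value? Sharp Rates for S-Rectangular Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Si, Blanchet and Zhou identified five controller–adversary pairs for which the dynamic programming principle can fail in an S-rectangular robust Markov decision process. We determine the worst-case size of the failure in all five. Consider finite models with $n\ge2$ states, rewards in $[0,1]$ and effective horizon $H\ge2$, in which admissible transition probabilities agree within a factor $1+\delta\le2$. Divide values by $H$. Against a time-homogeneous adversary with possibly non-convex ambiguity sets, the largest error of the Bellman equation has order $\delta\min\{1,\delta\sqrt H\}$ for randomized history-dependent controllers, and

$$\delta\min\{1,\delta(\log H)^{n-2}\}$$

for randomized Markov controllers. In the three deterministic cases it has order $\delta$. The constants depend only on $n$. Giving the Markov controller $m$ memory states changes the exponent to $nm-2$, with constants that also depend on $m$. The randomized lower bounds need only one ambiguous state and two kernels. For $n\ge3$ we also find the sharp orders under total variation and Hellinger ambiguity, where the separation between the two randomized controllers disappears.

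## 1 Introduction

Most algorithms for distributionally robust reinforcement learning solve a robust Bellman equation and return the associated stationary policy. The justification is the dynamic programming principle (DPP), which identifies the solution of that equation with the max-min value of a robust Markov decision process (RMDP).

Wang, Si, Blanchet and Zhou [1] showed that this justification depends on the information of the two players. Each may be history-dependent, Markov or time-homogeneous, and the controller may be randomized or deterministic. Under S-rectangularity the DPP always holds, except in the following five cases.

- A randomized controller, either Markov or history-dependent, faces a time-homogeneous adversary with non-convex ambiguity sets.
- A deterministic controller, either Markov or history-dependent, faces a time-homogeneous adversary.
- A deterministic history-dependent controller faces a Markov adversary.

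The counterexamples in [1] rule out an exact DPP in these cases. They leave open how good an approximate DPP can be, which is the relevant question when the ambiguity set is small. Two difficulties arise.

1. **Learning without memory.** A history-dependent controller beats the Bellman value by estimating the kernel. A Markov controller keeps no observations, but it can store information in the state of the system and retrieve it with its clock. We need the exact capacity of this mechanism.
2. **Several time scales.** Differences between Bellman values can be as large as the horizon, and transition probabilities can be arbitrarily small. Standard perturbation estimates then lose powers of the horizon, which would hide a logarithmic effect.

We resolve both, without any mixing or communication assumption.

### 1.1 Results and Methodology

Let $\gamma\in[1/2,1)$ be the discount factor, let $H=1/(1-\gamma)$, and let rewards lie in $[0,1]$. The *DPP gap* is the max-min value minus the Bellman value, divided by $H$. It is also the normalized loss from using the Bellman policy. Table 1 gives its worst-case order over $n$-state instances whose ambiguity sets have diameter at most $\delta\le1$.

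**Table 1.** Worst-case DPP gap. Each entry is both an upper and a lower bound. The first row holds for $n\ge2$, with constants depending on $n$. The other rows hold for $n\ge3$, with absolute constants.

| Distance | Randomized Markov | Randomized history-dependent | Three deterministic cases |
|---|---|---|---|
| Likelihood ratio | $\delta\min\{1,\delta(\log H)^{n-2}\}$ | $\delta\min\{1,\delta\sqrt H\}$ | $\delta$ |
| Hellinger | $\min\{1,\delta^2H\}$ | $\min\{1,\delta^2H\}$ | $\min\{1,\delta\sqrt H\}$ |
| Total variation | $\min\{1,\delta^2H^2\}$ | $\min\{1,\delta^2H^2\}$ | $\min\{1,\delta H\}$ |

At a fixed horizon, randomization therefore makes the Bellman equation accurate to second order in $\delta$. For deterministic controllers the worst-case error is of first order.

Our main result is the upper-left entry. A history-dependent controller can gain order $\delta$ over the Bellman policy once $H$ reaches order $\delta^{-2}$. For $n\ge3$, a Markov controller can do the same, but only once $\log H$ reaches order $\delta^{-1/(n-2)}$. With two states its gain is $O(\delta^2)$ at every horizon.

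For the lower bound, a Markov policy evaluates a Boolean formula of depth $n-1$ on the transitions out of one ambiguous state. It then bets on the result, and hedges so that it gains under both kernels.

For the upper bound, we average over the adversary's optimal mixed action, which cancels the first-order term. The remainder is the sensitivity of an additive functional of a time-inhomogeneous Markov chain. The general estimate for such functionals (Lemma 3) has exponent $n-1$. We remove the extra logarithm by showing that, at each scale of the Bellman solution, some level set is rarely crossed. The chain then behaves like two smaller chains.

### 1.2 Literature Review

Robust dynamic programming under rectangularity was developed in [2, 3, 4]. The classification we quantify is from [1], which also constructs an asymptotically optimal history-dependent policy. Grand-Clément, Si and Wang [5] characterize uncertainty sets compatible with Bellman recursions. For a fixed unknown kernel, Li and Zhou [6] give a dynamic program over priors, and Suilen and Pérez [7] prove undecidability for non-rectangular sets. Su and Petrik [8] exhibit a multi-model MDP in which no Markov policy has sublinear regret. To our knowledge, matching bounds on the DPP gap in terms of diameter and horizon were not previously available for any of the five cases.

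Our first-order upper bounds are of a familiar kind. In particular, horizon-free bounds under multiplicative perturbations appear in [9, 10]. We include short proofs to complete the table.

That a clock helps a finite-memory tester goes back to Cover [11]. Our logarithmic rate comes from the *coin problem* of Brody and Verbin [12]. Steinberger [13] found the exponent $k-2$ for branching programs of width $k$, and Steinke, Vadhan and Wan [14, Theorem 1.5] proved its Fourier-analytic form. Lemma 2(a) is a martingale version of that result, and its proof uses their collision and interleaving arguments. The formula in Lemma 6 is the AND–OR amplifier of [12, 15, 16]. Those results concern a bounded terminal output. What we add is the treatment of discounted values at all scales with no loss in the exponent, and the realization of the amplifier as a max-min gain in a rectangular model.

### 1.3 Remark on Paper Organization

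Section 2 defines the model and states the theorems. Section 3 bounds the variation of functions along a Markov chain. Section 4 proves the upper bounds, and Section 5 constructs the matching examples.

## 2 Robust MDPs: Definitions and Main Theorems

### 2.1 Policy Classes and the DPP Gap

An instance consists of finite sets $S$ and $A$ with $|S|=n$, a reward $r:S\times A\to[0,1]$, a discount $\gamma\in[1/2,1)$, and nonempty compact sets $\mathcal P_s\subset\mathcal P(S)^A$. Put $\mathcal P=\prod_s\mathcal P_s$. We write $p_{s,a}f=\sum_{s'}p_{s,a}(s')f(s')$. We often use $1/4\le\gamma^H\le1/e$ and $1-\gamma^2\le2/H$.

At time $t$, the controller selects the law of $A_t$ from $\mathcal Q$. This set is $\mathcal P(A)$ for a randomized controller and consists of the point masses for a deterministic one. The adversary selects an element of $\mathcal P_{X_t}$ without seeing $A_t$. A player's selection may depend on the history, on $(t,X_t)$, or on $X_t$ alone. This defines the classes $\Pi_{\rm HD},\Pi_{\rm M},\Pi_{\rm TH}$ and $\mathrm K_{\rm HD},\mathrm K_{\rm M},\mathrm K_{\rm TH}$. We identify $\mathrm K_{\rm TH}$ with $\mathcal P$.

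We also consider the class $\Pi^{(m)}$ of randomized controllers with a clock and a memory $Y_t\in\{1,\dots,m\}$, where $Y_0=1$. The law of $A_t$ depends on $(t,X_t,Y_t)$, and the law of $Y_{t+1}$ depends on $(t,X_t,Y_t,A_t,X_{t+1})$. Thus $\Pi^{(1)}$ is the randomized Markov class.

For an initial law $\mu$, set

$$V(\mu,\pi,\kappa)=E_\mu^{\pi,\kappa}\sum_{t\ge0}\gamma^tr(X_t,A_t),\qquad v(\mu,\Pi,\mathrm K)=\sup_{\pi\in\Pi}\inf_{\kappa\in\mathrm K}V(\mu,\pi,\kappa).$$

Let $u^*:S\to[0,H]$ be the unique solution of

$$u(s)=\max_{\phi\in\mathcal Q}\min_{p_s\in\mathcal P_s}\sum_a\phi(a)\big[r(s,a)+\gamma p_{s,a}u\big].\tag{2.1}$$

**Definition 1.** The *DPP gap* is $\Delta(\Pi,\mathrm K)=H^{-1}\sup_\mu\,[v(\mu,\Pi,\mathrm K)-\mu u^*]$.

If $p^{(t)}$ is the adversary's selection at time $t$, telescoping gives, for every $f:S\to\mathbb R$,

$$V(\mu,\pi,\kappa)-\mu f=E_\mu^{\pi,\kappa}\sum_{t\ge0}\gamma^t\big[r(X_t,A_t)+\gamma p^{(t)}_{X_t,A_t}f-f(X_t)\big].\tag{2.2}$$

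For $f=u^*$, we call the bracket the *advantage*. By (2.2), a stationary policy attaining the maximum in (2.1) has worst-case value exactly $\mu u^*$. In particular, $0\le\Delta\le1$.

For laws $p,q$ on $S$, define

$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1,\qquad \mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2,$$

$$\mathrm{LR}(p,q)=\inf\{\delta\ge0:\ p\le(1+\delta)q,\ q\le(1+\delta)p\}.$$

**Definition 2.** For $d\in\{\mathrm{TV},\mathrm{Hel},\mathrm{LR}\}$, an instance has *$d$-diameter at most $\delta$* if $d(p_{s,a},q_{s,a})\le\delta$ for all $p,q\in\mathcal P$ and all $s,a$. Given $n,\delta,H$, let $G_d(\Pi,\mathrm K)$ be the supremum of $\Delta(\Pi,\mathrm K)$ over these instances.

Each set $\{(p,q):d(p,q)\le\delta\}$ is convex, so the diameter bound extends to $\operatorname{conv}\mathcal P$.

### 2.2 Main Theorems

The *three deterministic cases* are $(\Pi_{\rm M},\mathrm K_{\rm TH})$, $(\Pi_{\rm HD},\mathrm K_{\rm TH})$ and $(\Pi_{\rm HD},\mathrm K_{\rm M})$ with a deterministic controller. We write $\asymp$ for two-sided bounds whose positive constants depend only on the subscripts.

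**Theorem 1 (Likelihood-ratio ambiguity).** *Let $n\ge2$, $m\ge1$, $H\ge2$ and $0<\delta\le1$.*

*(a) For randomized controllers with a clock and $m$ memory states,*

$$G_{\rm LR}(\Pi^{(m)},\mathrm K_{\rm TH})\asymp_{n,m}\delta\min\{1,\delta(\log H)^{nm-2}\}.$$

*(b) For randomized history-dependent controllers,*

$$G_{\rm LR}(\Pi_{\rm HD},\mathrm K_{\rm TH})\asymp_n\delta\min\{1,\delta\sqrt H\}.$$

*(c) In the three deterministic cases, $G_{\rm LR}\asymp_n\delta$.*

*For each $n,\delta,H$, one instance gives the lower bounds in (a) and (b). It has one ambiguous state and two kernels, and its positive transition probabilities are at least $1/3$.*

**Theorem 2 (Total variation and Hellinger ambiguity).** *Let $n\ge3$, $H\ge2$ and $0<\delta\le1$. Put $\sigma_{\rm TV}=\min\{1,\delta H\}$ and $\sigma_{\rm Hel}=\min\{1,\delta\sqrt H\}$. For $d\in\{\mathrm{TV},\mathrm{Hel}\}$ and randomized controllers,*

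$$G_d(\Pi_{\rm M},\mathrm K_{\rm TH})\asymp G_d(\Pi_{\rm HD},\mathrm K_{\rm TH})\asymp\sigma_d^2.$$

*In the three deterministic cases, $G_d\asymp\sigma_d$.*

The deterministic lower bounds in both theorems also hold with convex ambiguity sets.

### 2.3 Two Reductions

**Lemma 1.** *(a) Let $\bar p\in\mathcal P$, and let $\pi^\circ$ be an optimal deterministic stationary policy for the ordinary MDP with kernel $\bar p$. For every pair of classes above,*

$$v(\mu,\Pi,\mathrm K)-\mu u^*\le\sup_{p\in\mathcal P}\,[V(\mu,\pi^\circ,\bar p)-V(\mu,\pi^\circ,p)].$$

*(b) For a randomized controller, there is a finitely supported law $\nu$ on $\mathcal P$ whose mean $\bar p$ satisfies, with $u=u^*$,*

$$r(s,a)+\gamma\bar p_{s,a}u\le u(s)\quad\text{for all }s,a.\tag{2.3}$$

*Fix $\mu$ and $\pi$. For $z\in[0,1]$, set $q_z=\bar p+z(p-\bar p)$ and*

$$F_p(z)=E_\mu^{\pi,q_z}\sum_{t\ge0}\gamma^t(p-\bar p)_{X_t,A_t}u^*.$$

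*Then $V(\mu,\pi,\bar p)\le\mu u^*$, and*

$$\inf_{p\in\mathcal P}V(\mu,\pi,p)-\mu u^*\le\max_{p\in\operatorname{supp}\nu}|F_p(1)-F_p(0)|.\tag{2.4}$$

*Proof.* (a) The adversary can play $\bar p$, so $v\le V(\mu,\pi^\circ,\bar p)$. If $p_s$ minimizes the advantage of the action $\pi^\circ(s)$, that advantage is nonpositive by (2.1). For this $p$, (2.2) gives $V(\mu,\pi^\circ,p)\le\mu u^*$.

(b) Replacing $\mathcal P_s$ by its convex hull does not change (2.1). The minimax theorem gives $\bar p_s\in\operatorname{conv}\mathcal P_s$ satisfying (2.3). Write each $\bar p_s$ as a finite mixture, and let $\nu$ be the product of the mixing laws. By (2.2) and (2.3), $V(\mu,\pi,\bar p)\le\mu u^*$ and $V(\mu,\pi,p)-\mu u^*\le\gamma F_p(1)$. Average the latter inequality over $\nu$ and use $E_\nu F_p(0)=0$. ∎

## 3 Variation Along a Markov Chain with Few States

Let $Z_0,\dots,Z_T$ be a Markov chain with transition matrices $P_t$. It has *width $k$* if its state space at each time has at most $k$ points. For a sequence of functions $g=(g_t)$, define the variation and the drift by

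$$W(g)=\sum_{t<T}E|g_{t+1}(Z_{t+1})-g_t(Z_t)|,\qquad D(g)=\sum_{t<T}E|(P_tg_{t+1}-g_t)(Z_t)|.$$

Write $L_T=\log(T+3)$. Constants $C_k$ depend only on $k$ and may change between occurrences.

### 3.1 Martingales

**Lemma 2.** *Suppose the chain has width $k$, $0\le g_T\le1$, and $g_t=P_tg_{t+1}$ for $t<T$.*

*(a) If $k\ge2$, then $W(g)\le C_kL_T^{k-2}$.*

*(b) If $k\ge1$, then $W(g)\le C_kL_T^{k-1}\big(Eg_T(Z_T)+\frac1{T+1}\big)$.*

The same bounds hold for shorter chains, by appending identity steps.

*Proof.* Fix $T\ge1$ and put $q=\lceil3\log_2(T+1)\rceil+1$. Call a nonnegative pair $(\alpha,\beta)$ *valid for $k$* if $W(g)\le\alpha Eg_T(Z_T)+\beta$ for all chains and functions as in the statement.

The pair $(0,0)$ is valid for $1$. We check that $(0,2)$ is valid for $2$. Let $\lambda_t=|g_t(1)-g_t(2)|$, $x=P_t(1,1)$ and $y=P_t(2,1)$. Then $\lambda_t=|x-y|\lambda_{t+1}$. Both $x(1-x)$ and $y(1-y)$ are at most $1-|x-y|$. Hence the $t$-th term of $W(g)$ is at most $2(\lambda_{t+1}-\lambda_t)$, and the sum telescopes.

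Both assertions now follow by induction from the following claim. If $(\alpha,\beta)$ is valid for $k-1$, then

$$\Big(2q(\alpha+2),\ 2q\big(\beta+\tfrac1{T+1}\big)\Big)\ \text{ is valid for }k.\tag{3.1}$$

To prove it, we may take $Z_0$ deterministic and every state space equal to $\{1,\dots,k\}$. Independently for each $t$ and $x$, draw two independent samples from $P_t(x,\cdot)$. Call the one with the larger value of $g_{t+1}$ $\varphi_t^+(x)$, and call the other $\varphi_t^-(x)$, breaking ties in a fixed way. With independent uniform signs $\xi_t$, the recursion $Z_{t+1}=\varphi_t^{\xi_t}(Z_t)$ realizes the chain. Put

$$f=g_T(Z_T),\qquad e_t(x)=g_{t+1}(\varphi_t^+(x))-g_{t+1}(\varphi_t^-(x))\ge0.$$

By Jensen's inequality, $W(g)\le\sum_tEe_t(Z_t)$.

Let $I$ be the set of times at which at least one of $\varphi_t^\pm$ is not onto. If $t\notin I$, then $\sum_xe_t(x)=0$, so $e_t$ vanishes. Given all maps and signs through step $t$, the mean of $f$ is $g_{t+1}(Z_{t+1})$. Therefore $Ee_t(Z_t)=2E[1_{\{t\in I\}}\xi_tf]$, and

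$$W(g)\le2E\sum_{t\in I}\xi_tf.\tag{3.2}$$

List $I$ in increasing order and divide it into $q$ classes by rank modulo $q$. Fix one class $I'=\{t_1<\dots<t_l\}$; an empty class contributes nothing. Let $\mathcal G$ record all the maps, and all the signs outside $I'$. Given $\mathcal G$, the remaining signs are independent and uniform, and $Z_{t_1},\dots,Z_{t_l},Z_T$ is a Markov chain. Set $M_i=E[f\mid\mathcal G,Z_{t_i}]$ and $M_{l+1}=f$. Then

$$E[\xi_{t_i}f\mid\mathcal G]=E[\xi_{t_i}(M_{i+1}-M_i)\mid\mathcal G]\le E\big[|M_{i+1}-M_i|\ \big|\ \mathcal G\big].$$

The term $i=l$ is at most $2E[f\mid\mathcal G]$.

Call the outcome of $\mathcal G$ good if, for every $i<l$, some map $\varphi_t^{\xi_t}$ with $t_i<t<t_{i+1}$ is not onto. On a good outcome, $Z_{t_1}$ is constant and each later $Z_{t_i}$ has at most $k-1$ possible values. The terms with $i<l$ then sum to at most $\alpha E[f\mid\mathcal G]+\beta$.

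There are $q-1$ elements of $I$ between successive elements of $I'$. So a bad outcome has probability at most $T2^{1-q}$, and on it the sum is at most $T$. Thus

$$E\sum_{t\in I'}\xi_tf\le(\alpha+2)Ef+\beta+T^22^{1-q}.$$

The last term is at most $1/(T+1)$. Summing over the classes in (3.2) proves (3.1). ∎

### 3.2 Processes with Drift

**Lemma 3.** *If the chain has width $k\ge1$ and $|g_t|\le1$ for all $t$, then $W(g)\le C_kL_T^{k-1}(1+D(g))$.*

*Proof.* Put $d_t=g_t-P_tg_{t+1}$ for $t<T$, and $d_T=g_T$. Then $|d_t|\le2$ and

$$g_t(Z_t)=\sum_{\tau\ge t}E[d_\tau(Z_\tau)\mid Z_t].$$

So $g_{t+1}(Z_{t+1})-P_tg_{t+1}(Z_t)$ is the sum, over $\tau>t$, of the increments at step $t$ of the martingales with terminal values $d_\tau(Z_\tau)$. Apply Lemma 2(b) to the positive and negative parts of each $d_\tau/2$. This gives

$$W(g)\le D(g)+C_kL_T^{k-1}\sum_{\tau\le T}\Big(E|d_\tau(Z_\tau)|+\frac4{T+1}\Big).$$

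The sum is at most $D(g)+5$. ∎

The next lemma saves one logarithm when a cut is rarely crossed.

**Lemma 4.** *Suppose the chain has a fixed state space with $k\ge2$ points, and let $U$ be a nonempty proper subset. Let $R$ be the expected number of transitions between $U$ and its complement. If $|g_t|\le1$ for all $t$, then*

$$W(g)\le C_kL_T^{k-2}\big(1+D(g)+R\big).$$

*Proof.* Let $a_t=P(Z_t\in U)$ and $\bar a_t=\max\{a_t,a_{t+1}\}$. Let $c_t$ be the probability of crossing the cut at step $t$, so that $R=\sum_tc_t$. Let $\rho_t$ be the law of $Z_t$ given $Z_t\in U$, chosen arbitrarily if $a_t=0$. Write

$$f_t(x,y)=P(Z_t=x,Z_{t+1}=y),\qquad \nabla g_t(x,y)=g_{t+1}(y)-g_t(x).$$

The restriction of $f_t$ to $U\times U$ has mass at least $\bar a_t-c_t$. Its marginals are dominated by $\bar a_t\rho_t$ and $\bar a_t\rho_{t+1}$. Coupling the two deficits gives a measure $e_t\ge0$ of mass at most $c_t$ such that

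$$f_t+e_t=\bar a_t\Gamma_t\quad\text{on }U\times U,$$

where $\Gamma_t$ is a coupling of $\rho_t$ and $\rho_{t+1}$.

Consider the Markov chain on $U$ whose consecutive pairs have laws $\Gamma_t$, together with the functions $\tilde g_t=a_tg_t$. Pointwise,

$$|\nabla\tilde g_t-\bar a_t\nabla g_t|\le|a_{t+1}-a_t|\le c_t.$$

It follows that

$$\sum_t\sum_{x,y\in U}f_t\,|\nabla g_t|\le W(\tilde g)+R.$$

Since $|\nabla g_t|\le2$, it also follows that

$$\sum_{x\in U}\Big|\sum_{y\in U}\Gamma_t\nabla\tilde g_t\Big|\le3c_t+\sum_{x\in U}\Big|\sum_{y\in U}f_t\nabla g_t\Big|\le5c_t+\sum_{x\in U}\Big|\sum_{y}f_t\nabla g_t\Big|.$$

Hence $D(\tilde g)\le D(g)+5R$. The new chain has width $k-1$, so Lemma 3 bounds the variation of $g$ within $U$ as required. The same argument applies to the complement. Transitions across the cut contribute at most $2R$. ∎

## 4 Approximate Dynamic Programming Principles

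Sections 4.1–4.3 prove the upper bounds in Theorem 1. Since $\Delta\le1$ and the constants may depend on $n$ and $m$, we assume there that $\delta\le1/(4n)$. The likelihood-ratio bound implies, entrywise,

$$|p-p'|\le\delta q\qquad\text{for all }p,p',q\in\operatorname{conv}\mathcal P.\tag{4.1}$$

Let $E_t$ denote conditioning on the history through $X_t$, including the controller's memory.

### 4.1 A First-Order Bound for All Policy Classes

**Lemma 5.** *Let $u:S\to[0,H]$ and $\bar p\in\operatorname{conv}\mathcal P$ satisfy (2.3). For $c\ge0$, put $w=\min\{u-\min u,\,c\}$. Under any controller and any kernel $q\in\operatorname{conv}\mathcal P$, let $J_t=E_t|w(X_{t+1})-w(X_t)|$. Then, from any starting time $\tau$ and any history,*

$$E_\tau\sum_{t=\tau}^{\tau+\ell-1}J_t\le4n(\ell+c).$$

*Proof.* By (2.3) and $r\ge0$, we have $\bar p_{s,a}u-u(s)\le(1-\gamma)\bar p_{s,a}u\le1$. Jensen's inequality gives $\bar p_{s,a}w-w(s)\le1$. By (4.1),

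$$E_t[w(X_{t+1})-w(X_t)]\le1+\delta J_t.$$

Let $x_1<\dots<x_k$ be the values of $w$. Let $\Phi$ be continuous, with slope $n-i$ on $[x_i,x_{i+1}]$. For every value $y$ of $w$,

$$\Phi(y)-\Phi(x_i)\le(n-i+\tfrac12)(y-x_i)-\tfrac12|y-x_i|.$$

The coefficient $n-i+\frac12$ lies in $(0,n)$. Therefore

$$\tfrac12J_t\le n(1+\delta J_t)-E_t\big[\Phi(w(X_{t+1}))-\Phi(w(X_t))\big].$$

Use $n\delta\le1/4$, sum over $t$, and note that $\Phi$ has oscillation at most $nc$. ∎

Take $c=H$, so that $w$ and $u$ differ by a constant. On a block of $\lceil H\rceil$ steps the bound is at most $12nH$. Summing over blocks gives

$$E\sum_t\gamma^tJ_t\le12nH\sum_{i\ge0}e^{-i}\le20nH.$$

Apply this in Lemma 1(a), with $u$ the optimal value function for $\bar p$. Equations (2.2) and (4.1) give $V(\mu,\pi^\circ,p)\ge\mu u-20n\delta H$ for every $p\in\mathcal P$. Thus, for every pair of classes,

$$\Delta\le20n\delta.\tag{4.2}$$

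This proves the upper bound in Theorem 1(c). For (a) and (b), it remains by (2.4) to bound $F_p'(z)$. From now on $u=u^*$, and $\bar p$ is as in Lemma 1(b). Termwise differentiation is valid because the derivative of the $t$-th term is $O(t\gamma^t)$, uniformly in $z$.

### 4.2 History-Dependent Randomized Controllers

Work under $q_z$, and keep $c=H$. Let $\zeta_t$ be $(p-\bar p)/q_z$ evaluated at $(X_t,A_t,X_{t+1})$. Then $M_t=\sum_{i<t}\zeta_i$ is a martingale with increments bounded by $\delta$. Differentiating the path probabilities gives

$$|F_p'(z)|=\Big|E\sum_t\gamma^tM_t\,(p-\bar p)_{X_t,A_t}u\Big|\le\delta E\sum_t\gamma^t|M_t|J_t.$$

Let $\ell=\lceil H\rceil$ and $\Sigma_i=\sum_{i\ell\le t<(i+1)\ell}J_t$. Expanding the square and applying Lemma 5 twice yields $E\Sigma_i^2\le2(12nH)^2$. Doob's inequality gives

$$E\max_{t\le(i+1)\ell}M_t^2\le4\delta^2(i+1)\ell.$$

By Cauchy–Schwarz,

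$$|F_p'(z)|\le34n\delta^2H\sum_{i\ge0}e^{-i}\sqrt{(i+1)\ell}\le Cn\delta^2H^{3/2}.$$

Together with (2.4) and (4.2), this proves the upper bound in Theorem 1(b).

### 4.3 Markov and Finite-Memory Randomized Controllers

Let $\pi\in\Pi^{(m)}$ and $N=nm$. In this subsection $C$ depends on $n$ and $m$. Under $q_z$, the process $Z_t=(X_t,Y_t)$ is a Markov chain on $N$ points. Its matrices $P_t$ are affine in $z$. Their derivatives $\dot P_t$ have zero row sums and satisfy $|\dot P_t|\le\delta P_t$. Regarding $u$ as a function of $Z_t$, we have

$$F_p(z)=\sum_t\gamma^tE[(\dot P_tu)(Z_t)].$$

**Step 1: Separate the levels.** Let $x_0<\dots<x_k$ be the values of $u$. If $k=0$, then $F_p=0$. Otherwise put $\Lambda_j=x_j-x_{j-1}$ and $U_j=\{u\ge x_j\}$, so that $u=x_0+\sum_{j=1}^k\Lambda_j1_{U_j}$. Fix $j$ and define

$$\beta_t=\delta^{-1}\Lambda_j\dot P_t1_{U_j},$$

which does not depend on $z$. We will show that

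$$\Big|\frac d{dz}\sum_t\gamma^tE\beta_t(Z_t)\Big|\le C\delta H(\log H)^{N-2}.\tag{4.3}$$

**Step 2: Find a rarely crossed cut.** Choose $i\le j$ with $\Lambda_i$ largest, and let $\ell=\lceil\Lambda_i\rceil\le2H$. Apply Lemma 5 with $c=x_j-x_0\le n\ell$. From any time and any point, the expected sum of $J_t$ over at most $\ell$ steps is at most

$$K=4n(n+1)\ell.$$

A transition across $U_j$ changes $w$ by at least $\Lambda_j$. Since $\dot P_t$ has zero row sums, $|\beta_t(Z_t)|\le J_t$.

A transition across $U_i$ changes $w$ by at least $\Lambda_i$. The expected number of such transitions in $\ell$ steps therefore satisfies

$$R\le\min\{\ell,K/\Lambda_i\}\le8n(n+1).$$

The last inequality uses $\ell=1$ when $\Lambda_i\le1$, and $\ell\le2\Lambda_i$ otherwise.

**Step 3: Differentiate one block.** For a block $[\tau,\tau+\ell)$, set $g_{\tau+\ell}=0$ and

$$g_t=P_tg_{t+1}+1_{\{t\ge\tau\}}\gamma^{t-\tau}\beta_t,\qquad 0\le t<\tau+\ell.$$

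The block contributes $\gamma^\tau Eg_0(Z_0)$ to the sum in (4.3). Step 2 gives $|g_t|\le K$ and $D(g)\le K$. Since $\dot g_t=\dot P_tg_{t+1}+P_t\dot g_{t+1}$,

$$\Big|\frac d{dz}Eg_0(Z_0)\Big|=\Big|\sum_{t<\tau+\ell}E[(\dot P_tg_{t+1})(Z_t)]\Big|\le\delta W(g).$$

For the inequality, subtract $g_t(Z_t)$ inside each row sum and use $|\dot P_t|\le\delta P_t$.

Before time $\tau$, the process $g_t(Z_t)$ is a martingale. Lemma 2(a), applied to $(g+K)/(2K)$, bounds its variation there by $CKL_\tau^{N-2}$. Within the block, Lemma 4, applied to $g/K$ and the cut $U_i$, bounds the variation by $CKL_\ell^{N-2}$.

**Step 4: Sum over blocks.** Since $\gamma^\ell\ge1/16$, the left side of (4.3) is at most

$$C\delta\sum_{b\ge0}\ell\gamma^{b\ell}L_{(b+1)\ell}^{N-2}\le C\delta\sum_{t\ge0}\gamma^t\log^{N-2}(t+2H+3)\le C\delta H(\log H)^{N-2}.$$

The last step uses $\log(t+2H+3)\le\log H+\log(t/H+4)$. This proves (4.3).

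Summing over $j$ gives $|F_p'(z)|\le C\delta^2H(\log H)^{N-2}$. With (2.4) and (4.2), this proves the upper bound in Theorem 1(a).

### 4.4 Total Variation and Hellinger Ambiguity

We now prove the upper bounds in Theorem 2. Fix $\mu$ and $\pi$, and let $\mathbb P_t^p$ be the law of $(X_0,A_0,\dots,X_t,A_t)$ under $p\in\operatorname{conv}\mathcal P$.

Under a TV-diameter bound, coupling gives $\mathrm{TV}(\mathbb P_t^p,\mathbb P_t^q)\le\delta t$. Under a Hellinger bound, induction on $t$ gives

$$\sum\sqrt{\mathbb P_t^p\,\mathbb P_t^q}\ge(1-\delta^2/2)^t,$$

and hence $\mathrm{TV}(\mathbb P_t^p,\mathbb P_t^q)\le\mathrm{Hel}(\mathbb P_t^p,\mathbb P_t^q)\le\delta\sqrt t$. Lemma 1(a) now gives $\Delta\le\sigma_d$ for both distances, which covers the deterministic cases.

For randomized controllers, take $\nu$ and $\bar p$ from Lemma 1(b). Under the TV bound, $|(p-\bar p)_{s,a}u^*|\le\delta H$, so

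$$|F_p(1)-F_p(0)|\le\sum_t\gamma^t\cdot2\delta H\cdot\delta t\le2\delta^2H^3.$$

Thus $\Delta\le2\delta^2H^2$.

Under the Hellinger bound, modify each $p\in\operatorname{supp}\nu$ row by row. Put

$$q=\min\{p,4\bar p\},\qquad \alpha=1-\textstyle\sum q,\qquad p'=q+\alpha\bar p.$$

Where $p>4\bar p$, we have $p\le4(\sqrt p-\sqrt{\bar p})^2$. Hence $\alpha\le4\delta^2$ and $\|p-p'\|_1\le8\delta^2$. Under $\bar p$, the variable $\zeta=p'/\bar p-1$ is the centered version of $q/\bar p-1$. Therefore

$$E_{\bar p}\zeta^2\le\sum_{\bar p>0}\frac{(q-\bar p)^2}{\bar p}\le9\sum(\sqrt q-\sqrt{\bar p})^2\le9\delta^2.$$

Let $\zeta_i$ be its value at transition $i$. The density of $\mathbb P_t^{p'}$ with respect to $\mathbb P_t^{\bar p}$ is $\mathcal L_t=\prod_{i<t}(1+\zeta_i)$, and

$$\mathcal L_t-1=\sum_{i<t}\zeta_i+\sum_{i<t}\zeta_i(\mathcal L_i-1).$$

Since $E_\nu p=\bar p$, the $\nu$-average of the first sum has $L^1$ norm at most $8\delta^2t$.

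Suppose $9\delta^2t\le1$. Then $E(\mathcal L_i-1)^2\le(1+9\delta^2)^i-1\le18\delta^2t$ for $i\le t$. By martingale orthogonality, the second sum has $L^2$ norm at most $13\delta^2t$. Replacing $p'$ by $p$ costs at most another $8\delta^2t$. Thus

$$\|E_\nu\mathbb P_t^p-\mathbb P_t^{\bar p}\|_1\le29\delta^2t.$$

This inequality is trivial when $9\delta^2t>1$. As $V(\mu,\pi,\bar p)\le\mu u^*$, summing over $t$ gives $\Delta\le29\delta^2H$. Together with $\Delta\le1$, this proves the upper bounds in Theorem 2.

## 5 Counterexamples Attaining the Bounds

Sections 5.1 and 5.2 use the following instance. Let $S=\{0,\dots,n-1\}$ and $\varepsilon=\delta/3$. The adversary chooses $\theta\in\{-1,1\}$ at state $0$. There are two kinds of action.

- The *move* $\mathsf{go}_i$ leads to state $i$ surely.
- The *bet* $a\in\{-1,1\}$ leads from $s$ to state $0$ with probability $\frac12(1+a\theta\varepsilon1_{\{s=0\}})$, and to state $1$ otherwise.

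The LR-diameter is at most $\delta$, because $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$.

Let $h=1_{\{0\}}$. Set $\bar h(\mathsf{go}_i)=h(i)$ and $\bar h(\pm1)=\frac12$, and define

$$r(s,a)=\tfrac12\big(1+h(s)-\gamma\bar h(a)\big)\in[0,1].$$

For $f=(H+h)/2$, the bracket in (2.2) equals $\gamma\varepsilon\theta a/4$ for a bet at state $0$, and is zero otherwise. Hence $u^*=f$.

Start at state $0$. Let $B_\theta$ be the expected discounted sum of the signs of the bets placed there. The policy's value exceeds $u^*(0)$ by $\gamma\varepsilon\theta B_\theta/4$. So any policy with $B_++B_-=0$ certifies

$$\Delta\ge\frac{\varepsilon(B_+-B_-)}{16H}.\tag{5.1}$$

A *round* is a bet at state $0$ followed by a move back to $0$.

### 5.1 Markov or Finite-Memory Controller Versus Time-Homogeneous Adversary

Call the $N=nm$ pairs $(X_t,Y_t)$ *configurations*. Give $(0,1)$ the label $0$ and $(1,1)$ the label $1$, and label the others $2,\dots,N-1$. Moves and memory updates can send any configuration to any other. We bet only in configuration $0$, leaving the memory unchanged.

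**A bound of order $\delta^2$.** Repeat the following seven steps. Play two rounds with random signs of mean $-\rho$. Bet $+1$. Bet $+1$ again if still at $0$, and otherwise stay in place. Return to $0$. Then

$$(1-\gamma^7)B_\theta=-\rho(1+\gamma^2)+\gamma^4+\gamma^5(1+\theta\varepsilon)/2.$$

Take $\rho=(\gamma^4+\gamma^5/2)/(1+\gamma^2)\in[0,1]$. This gives $B_++B_-=0$ and $B_+-B_-\ge\gamma^5\varepsilon H/7$. By (5.1), $\Delta\ge c\delta^2$ for an absolute constant $c>0$.

This proves the lower bound in Theorem 1(a) if $N=2$ or $H<e^{24(N-1)}$. Assume from now on that

$$k=N-1\ge2,\qquad \omega=\frac{\log H}{12k}\ge2.$$

**Lemma 6.** *There is a schedule of $T\le H^{1/3}$ steps, depending only on time and configuration, with the following property. Started at $0$, it ends at $0$ with probability $y_\theta$ and at $k$ otherwise, where*

$$|y_+-y_-|\ge\eta:=\tfrac1{30}\min\{1,(\omega/2)^{k-1}\varepsilon\}.$$

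*Proof.* We define schedules $\mathcal R_1,\dots,\mathcal R_k$ using integers $b_j$ chosen below.

The schedule $\mathcal R_1$ lasts $b_1$ steps. It bets $+1$ in configuration $0$ and keeps every other configuration fixed. For $j\ge2$, the schedule $\mathcal R_j$ repeats the following $b_j$ times: run $\mathcal R_{j-1}$, and then take one step that sends $0$ to $j$, sends $j-1$ to $0$, and fixes the rest.

By induction, $\mathcal R_j$ fixes the configurations above $j$, and from $0$ it ends in $\{0,j\}$. With $z=\theta\varepsilon$, it ends at $0$ with probability $y_j(z)$, where

$$y_0(z)=\frac{1-z}2,\qquad y_j(z)=(1-y_{j-1}(z))^{b_j}.$$

Each $y_j$ is monotone in $z$. Put $\lambda_j=-\log y_j$ and $\psi(x)=-\log(1-e^{-x})$, so that $\lambda_j=b_j\psi(\lambda_{j-1})$. The function

$$e^x\psi(x)=\sum_{i\ge1}\frac{e^{-(i-1)x}}i$$

is decreasing and at least $1$. Choose

$$b_j=\Big\lceil\frac{\omega}{\psi(\lambda_{j-1}(0))}\Big\rceil\quad(j<k),\qquad b_k=\Big\lceil\frac1{\psi(\lambda_{k-1}(0))}\Big\rceil.$$

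We have $\lambda_0(0)=\log2$, and $\psi\le1$ on $[\log2,\infty)$. It follows that $\lambda_j(0)\in[\omega,\omega+1]$ for $1\le j<k$, and $\lambda_k(0)\in[1,2]$. Hence $b_j\le1+\omega e^{\omega+1}\le e^{3\omega}$. The length of $\mathcal R_k$ is at most $(2e^{3\omega})^k\le e^{4\omega k}=H^{1/3}$.

Let $D_j=|\lambda_j(\varepsilon)-\lambda_j(0)|$, so that $D_0\ge\varepsilon$. Since $e^x\psi(x)$ decreases, the smaller of $\lambda_j(\varepsilon)$ and $\lambda_j(0)$ is at most $e^{-D_{j-1}}$ times the larger. Therefore

$$D_j\ge\lambda_j(0)(1-e^{-D_{j-1}})\ge\tfrac12\lambda_j(0)\min\{1,D_{j-1}\}.$$

Iterating gives $D_k\ge\frac12\min\{1,(\omega/2)^{k-1}\varepsilon\}$. By monotonicity,

$$|y_k(\varepsilon)-y_k(-\varepsilon)|\ge|y_k(\varepsilon)-y_k(0)|\ge e^{-2}(1-e^{-D_k})\ge\eta.\qquad∎$$

The controller now uses three phases.

1. **Test.** Run the schedule of Lemma 6.
2. **Bet.** If the test ends at $0$, play $\lfloor H/20\rfloor$ rounds with the sign of $y_+-y_-$. Configuration $k$ stays fixed. Since $k\ge2$, this rule needs only the time and the current configuration.
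3. **Hedge.** Move to $0$, and play rounds forever with random signs of mean $\rho$.

Because $H\ge e^{48}$, the first bet of phase 3 occurs by time $H/8$, when the discount weight is still at least $7/8$. The first two phases contribute at most $H/8$ to $|B_\theta|$. Phase 3 contributes $\rho$ times a number that is independent of $\theta$ and at least $7H/16$. So some $\rho\in[-1,1]$ makes $B_++B_-=0$.

Phase 2 contributes at least $\frac78\lfloor H/20\rfloor\eta\ge H\eta/25$ to $B_+-B_-$. The two laws at time $t$ are within total variation $t\varepsilon$, so phase 1 changes this difference by at most

$$T^2\varepsilon\le30H^{2/3}\eta\le H\eta/50.$$

Phase 3 does not change it. By (5.1),

$$\Delta(\Pi^{(m)},\mathrm K_{\rm TH})\ge\frac{\varepsilon\eta}{800}\ge c_N\,\delta\min\{1,\delta(\log H)^{N-2}\}.$$

This completes the proof of Theorem 1(a).

### 5.2 History-Dependent Controller Versus Time-Homogeneous Adversary

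Let $k\ge H/3$ be the largest odd integer not exceeding $H$. Play $k$ rounds with independent uniform signs. In each round, record the sign of the bet if it leads to $0$, and the opposite sign otherwise. The records are independent, with mean $\theta\varepsilon$. Afterwards, play rounds forever with their majority sign.

Let $M(z)$ be the mean of the majority of $k$ independent signs of mean $z$. The exploratory bets have mean zero, so

$$B_\theta=\frac{\theta\gamma^{2k}M(\varepsilon)}{1-\gamma^2}.$$

The function $M$ is odd and increasing. For $0\le z\le k^{-1/2}$,

$$M'(z)=k\binom{k-1}{(k-1)/2}\Big(\frac{1-z^2}4\Big)^{(k-1)/2}\ge c\sqrt k.$$

Thus $M(\varepsilon)\ge c\min\{1,\varepsilon\sqrt k\}$. Since $\gamma^{2k}\ge1/16$, inequality (5.1) completes the proof of Theorem 1(b).

### 5.3 Randomized Markov Controller with Rare Transitions

For the randomized lower bounds in Theorem 2, let $\lambda=1/H$ and $\varepsilon=\sigma_d/3$. Use a state $I$ with reward $\frac12$, and absorbing states $G$ and $B$ with rewards $1$ and $0$. Here and in Section 5.4, any additional states are unreachable and absorbing. The adversary chooses $\theta=\pm1$ at $I$.

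- The bet $a=\pm1$ leads to $G$ with probability $\lambda(1+a\theta\varepsilon)/2$ and to $B$ with probability $\lambda(1-a\theta\varepsilon)/2$.
- The action $\mathsf{wait}$ leads to each of $G$ and $B$ with probability $\lambda(1-\theta\varepsilon)/4$.

The remaining probability stays at $I$. The TV-diameter is $\lambda\varepsilon$. The squared Hellinger diameter is at most $2\lambda\varepsilon^2$, by $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$. So the $d$-diameter is at most $\delta$.

We have $u^*(I)=H/2$. A bet has advantage $\gamma\varepsilon\theta a/2$, and waiting has advantage zero.

Let $\ell=\lceil H\rceil$. Bet with mean sign $-\rho$ for $\ell$ steps, wait for $\ell$ steps, and then bet $+1$ forever. The expected discounted sum $B_\theta$ of the signs bet at $I$ satisfies

$$(1-\gamma^2)B_\theta=-\rho(1-\gamma^{2\ell})+\gamma^{3\ell}y_\theta,\qquad y_\theta=\big(1-\lambda(1-\theta\varepsilon)/2\big)^\ell.$$

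Since $1/8\le\gamma^\ell\le1/e$, some $\rho\in[0,1]$ makes $B_++B_-=0$. Moreover,

$$y_+-y_-\ge\ell\lambda\varepsilon\gamma^{\ell-1}\ge\varepsilon/4.$$

The gain $\gamma\varepsilon\theta B_\theta/2$ is therefore at least $c\varepsilon^2H$ under both kernels. This policy is Markov, so the bound holds for both randomized classes.

### 5.4 Deterministic Controllers

Let $\lambda=1/H$. Take $\varepsilon=\delta/3$ for Theorem 1 and $\varepsilon=\sigma_d/3$ for Theorem 2. Use states $\{0,1\}$, actions $\pm1$, and reward $1_{\{s=0\}}$.

From $s$, the state is retained with probability $\gamma$. Otherwise it is redrawn, and the draw equals $0$ with probability $(1+a\theta_s\varepsilon)/2$. The adversary chooses $\theta_s$ from $[-1,1]$; the argument also works for $\{-1,1\}$. The LR-, TV- and squared Hellinger diameters are at most $3\varepsilon$, $\lambda\varepsilon$ and $2\lambda\varepsilon^2$, respectively.

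Let $f$ be the value function of the chain with $a\theta_s=-1$ throughout. Then $f(0)-f(1)=1/(1-\gamma^2)$, and the bracket in (2.2) is

$$\frac{\gamma\varepsilon(1+a\theta_s)}{2(1+\gamma)}\ge\frac\varepsilon6(1+a\theta_s)\ge0.$$

For each action, its minimum over $\theta_s$ is zero. So $f=u^*$ for the deterministic controller. Take $\mu$ uniform.

*Markov controller, time-homogeneous adversary.* Play $A_t=(-1)^t$. At all times $P(X_t=0)\ge1/3$, and $A_t\theta_0\ge0$ on one parity of $t$. The gain over $\mu u^*$ is at least

$$\frac\varepsilon{18}\cdot\frac\gamma{1-\gamma^2}\ge\frac{\varepsilon H}{72}.$$

*History-dependent controller, Markov adversary.* Play $+1$ forever if $X_0=0$, and $-1$ forever otherwise. For each $x\in\{0,1\}$,

$$P(X_0=x,X_t=0)\ge(1-\gamma^t)/6.$$

The adversary's selection at $(t,0)$ does not depend on $X_0$. For at least one $x$, its product with the action is therefore nonnegative. The gain is at least

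$$\frac\varepsilon{36}\sum_t\gamma^t(1-\gamma^t)\ge\frac{\varepsilon H}{108}.$$

Either bound also applies to $(\Pi_{\rm HD},\mathrm K_{\rm TH})$. This completes the proofs of Theorems 1 and 2. ∎

## 6 Concluding Remarks

Theorems 1 and 2 give the best possible approximate DPP, up to constants, in every case where the classification of [1] rules out an exact one. They also show why the choice of distance matters. Under total variation or Hellinger ambiguity, a rare transition can carry substantial evidence, and three states suffice to exploit it. Under likelihood-ratio ambiguity every observation is weak. The controller must accumulate evidence, and the number of states limits how well it can do so.

The bounds are worst-case statements, and the extremal instances depend on $\delta$ and $H$. We have not optimized the dependence of the constants in Theorem 1 on $n$ and $m$. The sharp rate when these grow with $H$ remains open.
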